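# What Is the Failure Probability Worth? Generalized Linear Models under Random Joint Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of Generalized Linear Models (GLMs) under $(\varepsilon,\gamma)$-random joint differential privacy, the guarantee that Qiu, Liu and Wang offer to strategic agents. We ask how much $\varepsilon$ can be saved by spending the failure probability $\gamma$. If $\gamma\le 1/(16n)$, at most a constant factor can be saved, since the minimax rate is that of pure differential privacy. Once $\gamma$ exceeds $d/n$ by logarithmic factors, the minimax squared error is of order $\frac dn+\frac{d^2}{n^2(\varepsilon+\gamma\Lambda)^2}$, where the exchange rate $\Lambda$ is set by the tails of the score.

The first part of the paper treats covariates with Gaussian-type tails. With $\ell=3+\log_+\frac{d}{n\gamma^2}$, the exchange rate is $\sqrt\ell$ for logistic regression, $\ell$ for linear regression and $\ell^{3/2}/\log\ell$ for Poisson regression. The second part treats linear regression with covariates of tail index $\nu>2$. There $\Lambda=\max\{1,\frac{d}{n\gamma^2}\}^{1/\nu}$, so heavy tails make private estimation polynomially easier. These bounds match up to constants in every dimension. The gain from $\gamma$ is attained by a deterministic mechanism with $\varepsilon=0$.

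## 1 Introduction

Qiu, Liu and Wang [14] design mechanisms that buy data from privacy-sensitive agents and fit a GLM. To handle unbounded data they use random joint differential privacy (RJDP). Under RJDP, the usual $e^\varepsilon$ bound may fail on a $\gamma$-fraction of randomly drawn neighboring datasets.

In [14], $\gamma$ only absorbs the failure of concentration inequalities, and the stated aim is $\gamma=o(1/n)$. However, the privacy costs in their examples are bounded by multiples of $(1+\gamma)\varepsilon^4$ or $(1+\gamma)\varepsilon^9$, which vanish at $\varepsilon=0$. An analyst facing these costs would like to use $\gamma$ in place of $\varepsilon$. Is that possible, and at what exchange rate?

Let $\mathcal R(\varepsilon,\gamma)$ be the minimax squared error with $n$ agents in dimension $d$, and put
$$q=\min\{1,\ n\gamma^2/d\},\qquad \ell=3+\log(1/q).\tag{1}$$
Our contributions are as follows.

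- **A small $\gamma$ does not change the rate.** For $\gamma\le1/(16n)$ we show that $\mathcal R\asymp\min\{1,\frac dn+\frac{d^2}{n^2\varepsilon^2}\}$.

- **A larger $\gamma$ replaces $\varepsilon$.** For $\gamma\ge d\,\mathrm{polylog}(n)/n$ we show that
$$\mathcal R(\varepsilon,\gamma)\asymp\frac dn+\frac{d^2}{n^2(\varepsilon+\gamma\Lambda)^2},\tag{2}$$
with $\Lambda$ as in the table (Corollaries 1 and 2).

| Model | Covariate tails | Exchange rate $\Lambda$ |
|---|---|---|
| Logistic | Gaussian-type | $\sqrt\ell$ |
| Linear | Gaussian-type | $\ell$ |
| Poisson | Gaussian-type | $\ell^{3/2}/\log\ell$ |
| Linear | $t^{-\nu}$, $\nu>2$ | $q^{-1/\nu}$ |

- **An optimal mechanism reverses shrinkage.** The estimators of [14] shrink large observations. Ours ignores ordinary observations and listens to the large ones. It adds no noise, and its privacy holds for every i.i.d. law of the reports whose covariates have no atoms.

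- **Privacy costs must charge for $\gamma$.** Under the cost functions of [14], error $O(d/n)$ is attainable with $(0,\sqrt{d/n})$-RJDP, zero budget and an exact truthful equilibrium (Corollary 3).

All proofs are in the Appendix.

## 2 Related work

Truthful private regression was introduced by Cummings, Ioannidis and Ligett [8] and extended to GLMs in [14]. Random differential privacy is due to Hall, Rinaldo and Wasserman [11], who use it to improve sparse histograms when $\gamma$ is above $1/n$. Their lower bounds concern ordinary differential privacy (DP). Rubinstein and Aldà [15] obtain the guarantee by sampling the sensitivity. We know of no earlier matching minimax bounds in $(\varepsilon,\gamma)$.

For $(\varepsilon,\delta)$-DP with small $\delta$, Cai, Wang and Zhang [6] obtain the GLM rate $\frac dn+\frac{d^2}{n^2\varepsilon^2}$ up to logarithms, and we claim no novelty for that rate. Our main lower bound starts from their score attack. They bound the tail of the attack one record at a time. To find $\Lambda$, we must control the tails of all records jointly. Our bound for small $\gamma$ ends with a packing argument as in [12], with the Efron–Stein inequality replacing group privacy. Chakraborty, Luo and Barber [7] give minimax rates under a different stability constraint, which limits how far the output moves rather than how often.

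Our mechanism borrows several ideas.

- It uses exponential weights [13] and min-wise hashing [4].
- Correlated sampling is a known route from close output laws to equal outputs [5].
- Counting changes of output by a telescoping potential comes from low-switching online learning [10].
- Diakonikolas, Gao, Kane, Pensia and Xie [9] restrict regression depth to covariates with a large projection, in order to resist corrupted responses. We use the same restriction for a different purpose.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the constants $K,K_1,\nu$ below. Throughout, $n\ge\max\{d,3\}$, $\varepsilon\in[0,1]$ and $\gamma\in(0,1]$.

A $\delta$-separated subset of a ball of radius $R$ has at most $(1+2R/\delta)^d$ points. A maximal one is a $\delta$-net and has at least $(R/\delta)^d$ points.

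### 3.1 Problem Setting

Agent $i$ holds $z_i=(x_i,y_i)$, and $D=(z_1,\dots,z_n)$ is i.i.d. from $P_\theta$. The parameter $\theta$ lies in the unit ball $\Theta\subset\mathbb R^d$. Under $P_\theta$ we have $x\sim\mathcal F$, and given $x$ the response has density
$$p_\eta(y)=\exp\{\eta y-A(\eta)+c(y)\},\qquad \eta=\langle x,\theta\rangle .$$
We consider three models:

- linear regression, with $y\sim N(\eta,1)$;
- logistic regression, with $y\in\{\pm1\}$ and $A(\eta)=\log(e^\eta+e^{-\eta})$;
- Poisson regression, with mean $e^\eta$.

Integrals over $y$ are sums in the discrete models. The score is $s_\theta(z)=x\,(y-A'(\langle x,\theta\rangle))$. We assume that $\mathcal F$ has no atoms.

### 3.2 Differential Privacy

A mechanism publishes an estimate $M(D)$ and pays each agent privately. Let $D^{(i)}$ be $D$ with $z_i$ replaced by an independent copy.

**Definition 1 (RJDP [14]).** Let $O_{-i}$ consist of the estimate and all payments except that of agent $i$. A mechanism is $(\varepsilon,\gamma)$-RJDP under a law $P$ if, for every $i$, with probability at least $1-\gamma$ over $(D,D^{(i)})$,
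$$\mathbb P(O_{-i}(D)\in E\mid D)\le e^\varepsilon\,\mathbb P(O_{-i}(D^{(i)})\in E\mid D^{(i)})\quad\text{for all events }E.$$

The pair $(D,D^{(i)})$ is exchangeable. Hence the inequality and its reverse hold together with probability at least $1-2\gamma$. The property passes to any function of $M(D)$.

For a fixed $\mathcal F$, define
$$\mathcal R(\varepsilon,\gamma)=\inf_M\sup_{\theta\in\Theta}\mathbb E_\theta\|M(D)-\theta\|^2,$$
where the infimum is over mechanisms that are $(\varepsilon,\gamma)$-RJDP under every $P_\theta$. Our lower bounds therefore hold even if $\mathcal F$ is known and all reports are truthful. Our mechanisms use only the tail constants of $\mathcal F$.

### 3.3 Utilities of Agents

As in [14], agent $i$ may misreport $y_i$. Her utility is her payment minus a privacy cost lying in $[0,c_iF(\varepsilon,\gamma)]$, where $c_i$ is her cost coefficient. The budget is the total expected payment.

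## 4 Sub-Gaussian Case for Generalized Linear Models

Since the answer depends on the tails, we need tail bounds on both sides.

**Assumption 1.** The covariates satisfy $x\overset{d}{=}-x$, and for all unit $u$ and all $t\ge0$,
$$K^{-1}e^{-Kt^2}\le\mathbb P(|\langle u,x\rangle|\ge t)\le Ke^{-t^2/K}.$$

Centered Gaussians whose covariance eigenvalues are of constant order satisfy this. The assumption is first used in Section 4.3.

### 4.1 Main Idea

Pure privacy limits the largest influence of a record, which leads to clipping. The parameter $\gamma$ limits only the average influence. It is then best to spend all influence on the records with the largest scores. Sampling error forces us to keep about a $q$-fraction of the records, and $\Lambda$ is the size of the score on that fraction.

To select large responses, we pair each $y$ with a partner $\bar y$ at distance $b\ge1$.

- In logistic regression, $\bar y=-y$ and $b=2$.
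- In the other two models, $\bar y=y+b$ if $\lfloor y/b\rfloor$ is even, and $\bar y=y-b$ otherwise. For Poisson regression, $b$ is an integer.

The contrast
$$\psi(\eta,y)=\operatorname{sgn}(y-\bar y)\,\frac{p_\eta(\bar y)}{p_\eta(y)+p_\eta(\bar y)}$$
is the residual of the conditional likelihood within the pair. It is small when $y$ is much more likely than its partner.

To select large covariates, fix $\tau\ge1$ and let
$$f_{\theta,u}(z)=\operatorname{sgn}\langle u,x\rangle\;\mathbf 1\{|\langle u,x\rangle|\ge\tau\}\;\psi(\langle x,\theta\rangle,y).$$

Let $\mathcal U=-\mathcal U$ be a $\frac1{8K_1^2}$-net of the unit sphere with $|\mathcal U|\le e^{Cd}$, where $K_1$ is the constant in Condition 1 below. For $m>0$ and a dataset $D$ of any size, define the self-normalized loss
$$L_D(\theta)=\max_{u\in\mathcal U}\frac{\sum_{z\in D}f_{\theta,u}(z)}{m+\sum_{z\in D}|f_{\theta,u}(z)|}\in[0,1].$$
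Given $\beta>0$, let $r=d/(\beta b\tau)$ and let $\mathcal G$ be a maximal $r$-separated subset of $\Theta$. For $\theta\in\mathcal G$, set
$$W_D(\theta)=e^{\beta(1-L_D(\theta))},\qquad Z_D=\sum_{\theta\in\mathcal G}W_D(\theta),\qquad Q_D(\theta)=W_D(\theta)/Z_D .$$

We want to sample from $Q_D$ so that neighboring datasets usually give the same point. Internal coins cannot serve this purpose, because Definition 1 averages over them before comparing laws. We therefore take the coins from the ranks of a few covariates.

Let $\Omega=\mathcal G\times\{1,\dots,\lfloor ne^\beta\rfloor\}$ and $S_D=\{(\theta,j)\in\Omega: j\le nW_D(\theta)\}$. Call a list of orderings of $\Omega$ *balanced* if, whenever $a\in S\subseteq\Omega$, the point $a$ is first in $S$ for at most a fraction $2/|S|$ of the list.

> **Mechanism 1: Deterministic GLM Mechanism**
>
> 1. Set $\beta=n\gamma/300$, $h=\lfloor n/3\rfloor$ and $\kappa=\lceil7\beta\rceil$.
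> 2. Before seeing the data, attach an ordering of $\Omega$ to each tuple of $\kappa$ distinct elements of $[h]$. Do this so that the tuples with any given first entry carry a balanced list.
> 3. Label the last $h$ agents $1,\dots,h$. Let $J_1,\dots,J_\kappa$ be the labels of the $\kappa$ lexicographically smallest covariates among them, in order.
> 4. Let $k=h+J_1$, and let $D_k$ be the first $k$ reports.
> 5. Find the first element $(\theta,j)$ of $S_{D_k}$ in the ordering attached to $(J_1,\dots,J_\kappa)$. Publish $\theta$ and pay nothing.

### 4.2 Theoretical Analysis

Let $w(\eta)=\frac12\int\min\{p_\eta(y),p_\eta(\bar y)\}\,dy$.

**Lemma 1 (Contrast).** If $y\sim p_{\eta^*}$, then for every $\eta$,
$$\mathbb E\,\psi(\eta,y)=\tanh\Big(\frac{b(\eta^*-\eta)}2\Big)\,\mathbb E|\psi(\eta,y)|,\qquad \mathbb E|\psi(\eta,y)|\ge w(\eta^*).$$

**Lemma 2 (Sensitivity).** Let $D-i$ be $D$ without record $i$. For all $D$ and $\theta$,
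$$\max_i|L_D(\theta)-L_{D-i}(\theta)|\le\frac2m,\qquad\sum_i\big(L_D(\theta)-L_{D-i}(\theta)\big)_+\le2 .$$

**Condition 1 (at level $q\in(0,1]$).** For a constant $K_1\ge1$, all unit $u$ and all $\theta^*\in\Theta$,
$$\mathbb E\big[\mathbf 1\{|\langle u,x\rangle|\ge\tau\}\,w(\langle x,\theta^*\rangle)\big]\ge q/K_1,\qquad \mathbb E\big(|\langle u,x\rangle|-K_1\tau\big)_+\le K_1\tau q .$$

**Lemma 3 (Accuracy of the weights).** Suppose Condition 1 holds at level $m/n\le1$, and
$$C_1d\log(2b\tau)\le\beta\le\sqrt{md}\tag{3}$$
for a sufficiently large $C_1=C_1(K_1)$. Then $\log|\mathcal G|\le\beta$. Moreover, if $D$ consists of $k\in[n/4,n]$ draws from $P_{\theta^*}$, then
$$\mathbb E\sum_{\theta\in\mathcal G}Q_D(\theta)\|\theta-\theta^*\|^2\le Cr^2 .$$

**Theorem 1 (Privacy).** Suppose $\max\{1,\log|\mathcal G|\}\le\beta\le m/2$. Then step 2 of Mechanism 1 is possible. The mechanism is $(0,\gamma)$-RJDP under every law of the reports whose covariate marginal has no atoms.

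No model is assumed here. In particular, the guarantee survives any misreporting strategy that all agents apply independently to their own types.

**Theorem 2 (Accuracy).**

(a) Let $\gamma\le\sqrt{d/n}$ and $m=nq=n^2\gamma^2/d$. Under the hypotheses of Lemma 3, Mechanism 1 is $(0,\gamma)$-RJDP and has risk at most $C\big(\frac d{n\gamma b\tau}\big)^2$.

(b) If Condition 1 holds at level $1$ with $b\tau\le C$, then some $\varepsilon$-DP mechanism has risk at most $C\min\{1,\frac dn+\frac{d^2}{n^2\varepsilon^2}\}$.

For the lower bounds, we measure the tail of the score by
$$\sigma_{r_0}(T)^2=\sup_{\|\theta\|\le r_0,\ \|u\|\le1}\mathbb E_\theta\big(|\langle u,s_\theta(z)\rangle|-T\big)_+^2,\qquad\sigma_*=\sigma_1(0),$$
and assume $\sigma_*<\infty$.

**Theorem 3 (Lower bound).** Let $0<r_0\le1$. If an $(\varepsilon,\gamma)$-RJDP mechanism has risk at most $r_0^2/400$ on $\Theta$, then for every $T>0$,
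$$\frac d{r_0}\le C\min\Big\{\sqrt{nd}\,\sigma_*,\ \ n\varepsilon\sigma_*+\big(n\gamma+d\sqrt{\log n}\big)T+\sqrt{nd}\,\sigma_{r_0}(T)\Big\},$$
where $C$ is an absolute constant.

**Theorem 4 (Lower bound for small $\gamma$).** Let $\gamma\le1/(16n)$ and $\varepsilon>0$. If an $(\varepsilon,\gamma)$-RJDP mechanism has risk at most $\alpha^2$ on $\Theta$, where $0<\alpha\le1/100$, then
$$d\le3\varepsilon\sqrt n\,\big(1+200\sigma_*\alpha\sqrt n\big).$$

### 4.3 Implementation for Some Specific Models

For a small constant $c_0=c_0(K)$, take $\tau=\max\{1,c_0\sqrt\ell\}$. Take $b=2$ for logistic regression, $b=\tau$ for linear regression and $b=\lceil c_0\ell/\log\ell\rceil$ for Poisson regression. In each case $b\tau\asymp\Lambda$.

**Lemma 4.** Under Assumption 1, let $q\in(0,1]$ and $\ell=3+\log(1/q)$. These choices satisfy Condition 1 at level $q$, with $K_1$ depending only on $K$. Moreover, $\sigma_*\le C$, and $\sigma_{r_0}(C\Lambda)\le C\sqrt q$ for all $r_0\le\ell^{-1/2}$.

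**Corollary 1.** Under Assumption 1, the following hold for logistic, linear and Poisson regression.

- If $\gamma\le1/(16n)$, then $\mathcal R(\varepsilon,\gamma)\asymp\min\{1,\frac dn+\frac{d^2}{n^2\varepsilon^2}\}$.
- If $\varepsilon+\gamma\ge Cd\log^3n/n$, then (2) holds with $\Lambda=\sqrt\ell$, $\ell$ and $\ell^{3/2}/\log\ell$ respectively.

**Remark.** The rate (2) is attained by the better of an $\varepsilon$-DP mechanism and a $(0,\gamma)$-RJDP mechanism. Using both allowances together gains at most a constant factor.

## 5 Heavy-tailed Case for Linear Regression

In [14], heavy-tailed covariates are an obstacle, handled by $\ell_4$-norm shrinkage. When $\gamma$ can be spent, they become an advantage.

**Assumption 2.** For some $\nu>2$, all unit $u$ and all $t\ge0$,
$$K^{-1}(1+t)^{-\nu}\le\mathbb P(|\langle u,x\rangle|\ge t)\le K(1+t)^{-\nu}.$$

The multivariate $t_\nu$ distribution is an example. For $\nu>4$ the fourth moments are bounded, as in [14].

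**Lemma 5.** Consider linear regression under Assumption 2, and let $q\in(0,1]$. The choices $b=1$ and $\tau=\Lambda=q^{-1/\nu}$ satisfy Condition 1 at level $q$, with $K_1$ depending only on $K$ and $\nu$. Moreover, $\sigma_*\le C$ and $\sigma_1(\Lambda)\le C\Lambda\sqrt q$.

**Corollary 2.** For linear regression under Assumption 2, the following hold.

- If $\gamma\le1/(16n)$, then $\mathcal R(\varepsilon,\gamma)\asymp\min\{1,\frac dn+\frac{d^2}{n^2\varepsilon^2}\}$.
- If $\gamma\ge Cd\log n/n$, then (2) holds with $\Lambda=q^{-1/\nu}$.

**Remark.** Take $d=1$ and $\varepsilon=0$. The risk is of constant order at $\gamma=1/(16n)$, yet it is $n^{-2/\nu}$ up to logarithms at $\gamma=C\log n/n$. In contrast, the standard coupling argument (see [1]) shows that $(0,\delta)$-DP has risk $\gtrsim\min\{1,(n\delta)^{-2}\}$. So $\gamma$ can be worth polynomially more than a $\delta$ of the same size.

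**Corollary 3 (Truthfulness, individual rationality and budget).** In the setting of Corollary 1 or 2, let $n\ge Cd$ and suppose $F(0,\gamma)=0$. Then Mechanism 1 with $\gamma=\sqrt{d/n}$ is $(0,\sqrt{d/n})$-RJDP, and:

- truthful reporting by all agents is an exact (weak) Bayes Nash equilibrium;
- the estimate is $O(d/n)$-accurate;
- participation is individually rational for every agent;
- the budget is zero.

**Remark.** Corollary 3 should be read as a defect of cost functions that vanish at $\varepsilon=0$, since the affected agents receive no protection at all. For fixed $d$, it meets the condition $\gamma=O(n^{-\Omega(1)})$ stated in the corollaries of [14]. By Theorem 4, their aim of $\gamma=o(1/n)$ does exclude it.

Our results have some limitations. Mechanism 1 takes exponential time. It protects each agent as Definition 1 requires, but it is not permutation invariant, as the mechanisms of [11] are. For $\gamma>1/(16n)$, the corollaries leave the rate open when $\varepsilon+\gamma<Cd\log^3n/n$ under Assumption 1, and when $\gamma<Cd\log n/n$ under Assumption 2.

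## Appendix A. Supporting lemmas

**Lemma 6 (Efron–Stein [3]).** If $D$ has independent entries and $H$ is bounded, then $\operatorname{Var}H(D)\le\frac12\sum_i\mathbb E(H(D)-H(D^{(i)}))^2$.

**Lemma 7 (after [4]).** For every integer $N_0\ge6|\Omega|^2$, there is a balanced list of $N_0$ orderings of $\Omega$.

**Lemma 8 (a standard margin version of the perceptron bound [2]).** Let $V$ be a nonempty finite set of vectors of norm at most $R$. Suppose $\langle u,s\rangle>t>0$ for all $s\in V$, where $\|u\|\le1$. Then some sum $v\neq0$ of at most $4R^2/t^2$ elements of $V$, with repetition allowed, satisfies $\langle v,s\rangle>t\|v\|/2$ for all $s\in V$.

**Lemma 9.** Let $f_1,\dots,f_k\in[-1,1]$ be i.i.d., with $k\in[n/4,n]$. Put $\mu=\mathbb Ef_1$, $v=\mathbb E|f_1|$, $q=m/n$ and $\Phi=\sum f_i/(m+\sum|f_i|)$. For $\lambda\in(0,1]$:

(a) if $\mu\le\lambda(v+q)/2$, then $\mathbb P(\Phi\ge\lambda)\le e^{-\lambda^2m/16}$;

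(b) if $\mu\ge8\lambda(v+q)$, then $\mathbb P(\Phi\le\lambda)\le e^{-\lambda^2m/8}$.

**Lemma 10 (Correlation).** Let $z_1,\dots,z_n$ be i.i.d., and let $s_i=s(z_i)\in\mathbb R^d$ be centered. Put $\sigma(T)^2=\sup_{\|u\|\le1}\mathbb E(|\langle u,s_1\rangle|-T)_+^2$. Let $U$ be an $(\varepsilon,\gamma)$-RJDP output with values in a fixed set $\mathcal V$ of at most $41^d$ points of the unit ball. Then for all $T>0$,
$$\mathbb E\sum_i\langle U,s_i\rangle\le C\Big[n\varepsilon\sigma(0)+\big(n\gamma+d\sqrt{\log n}\big)T+\sqrt{nd}\,\sigma(T)\Big].$$

## Appendix B. Proofs of Supporting Lemmas

**Proof of Lemma 7.** Draw $N_0$ independent uniform orderings. For fixed $a\in S$, the number in which $a$ is first in $S$ is binomial with mean $N_0/|S|\ge6|\Omega|$. By the Chernoff bound, it exceeds twice its mean with probability at most $e^{-2|\Omega|}$. There are at most $|\Omega|2^{|\Omega|}<e^{2|\Omega|}$ pairs $(a,S)$, so some draw is balanced. ∎

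**Proof of Lemma 8.** Start with any $v_1\in V$. While some $s\in V$ has $\langle v_j,s\rangle\le t\|v_j\|/2$, set $v_{j+1}=v_j+s$. Then
$$\|v_{j+1}\|^2\le(\|v_j\|+t/2)^2+R^2,$$
so $\|v_j\|\le jt/2+R\sqrt j$ by induction. On the other hand, $\|v_j\|\ge\langle u,v_j\rangle>jt$. Hence $j<4R^2/t^2$ at every step, and the process stops. ∎

**Proof of Lemma 9.** Let $Y_i=f_i-\lambda|f_i|$ and $t=\lambda/8$. Then $\Phi-\lambda$ has the sign of $\sum Y_i-\lambda m$. We have $\mathbb EY_i^2\le4v$, and $e^a\le1+a+a^2$ for $|a|\le1$. Therefore
$$\mathbb Ee^{\pm tY_i}\le\exp\{\pm t(\mu-\lambda v)+t\lambda v/2\}.$$
In case (a), Markov's inequality gives the bound $\exp(-t\lambda m+kt\lambda q/2)\le e^{-t\lambda m/2}$. In case (b), it gives $\exp(t\lambda m-8kt\lambda q)\le e^{-t\lambda m}$. ∎

**Proof of Lemma 10.** Write $\sigma=\sigma(T)$, and set
$$R=2T\sqrt d,\qquad B=\sigma\sqrt{n/d}+4T\sqrt{\log n}\ \ge4T .$$
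Let $s'=s\mathbf 1\{\|s\|\le R\}$ and $s''=s-s'$. With $[a]_T$ denoting $a$ clipped to $[-T,T]$, put
$$g_1=[\langle u,s'\rangle]_T,\qquad g_2=[\langle u,s'\rangle]_B-g_1,\qquad g_3=\langle u,s'\rangle-[\langle u,s'\rangle]_B .$$
Then $\langle u,s\rangle=\langle u,s''\rangle+g_1+g_2+g_3$. For each fixed $u$ the four means sum to zero, so we may center each term. Bars denote the centered terms. By Chebyshev's inequality,
$$\mathbb P(|\langle u,s'\rangle|>t)\le4\sigma^2/t^2\qquad(t\ge2T,\ \|u\|\le1).\tag{4}$$

*Step 1: long vectors.* By the triangle inequality, $\big(\sum_j(|[s]_j|-T)_+^2\big)^{1/2}\ge\|s\|-T\sqrt d$, where $[s]_j$ is the $j$-th coordinate. The right side is at least $\|s\|/2$ when $\|s\|>R$. Hence $\mathbb E\|s''\|^2\le4d\sigma^2$. This term contributes at most
$$\mathbb E\Big\|\sum_i(s_i''-\mathbb Es'')\Big\|\le2\sqrt{nd}\,\sigma .$$

*Step 2: the bounded part.* Let $U'$ be the output on $D^{(i)}$. It is independent of $z_i$, so $\mathbb E\bar g_1(U',z_i)=0$ and $\mathbb E|\bar g_1(U',z_i)|\le\sigma(0)$. With probability at least $1-2\gamma$,
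$$|\mathbb P(U=u\mid D)-\mathbb P(U'=u\mid D^{(i)})|\le2\varepsilon\,\mathbb P(U'=u\mid D^{(i)})\quad\text{for all }u.$$
On the remaining event we use $|\bar g_1|\le2T$. This gives $\mathbb E\bar g_1(U,z_i)\le2\varepsilon\sigma(0)+8\gamma T$ for each $i$.

*Step 3: the middle part.* For fixed $u$, we have $|\bar g_2|\le2B$ and $\mathbb E\bar g_2^2\le\sigma^2$. Thus $\mathbb Ee^{\bar g_2/(2B)}\le e^{\sigma^2/(4B^2)}$. By Jensen's inequality,
$$\mathbb E\max_{u\in\mathcal V}\sum_i\bar g_2(u,z_i)\le2B\log|\mathcal V|+\frac{n\sigma^2}{2B}.$$

*Step 4: the top part.* By (4), $n|\mathbb Eg_3|\le4n\sigma^2/B$ for every $u$. Also,
$$\sum_ig_3(U,z_i)\le\int_B^\infty N(t)\,dt,\qquad N(t)=\max_{u\in\mathcal V}\#\{i:\langle u,s_i'\rangle>t\}.$$
We have $N(t)=0$ for $t\ge R$. Fix $B\le t<R$ and let $p=\lfloor4R^2/t^2\rfloor$.

Consider a sequence of at most $p$ indices whose vectors $s_i'$ have sum $v\ne0$. Let $X$ count the indices $j$ outside the sequence with $\langle v,s_j'\rangle>t\|v\|/2$; set $X=0$ if $v=0$. Given the vectors in the sequence, $X$ is binomial with mean at most $16n\sigma^2/t^2$, by (4). Hence $\mathbb Ee^X\le e^{32n\sigma^2/t^2}$.

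There are at most $(n+1)^p$ sequences, and Lemma 8 gives $N(t)\le p+\max X$. Therefore
$$\mathbb EN(t)\le p+p\log(n+1)+\frac{32n\sigma^2}{t^2}\le C\,\frac{n\sigma^2+dT^2\log n}{t^2}.$$

Steps 3 and 4 together contribute at most $C[dB+(n\sigma^2+dT^2\log n)/B]$. By the choice of $B$, this is at most $C[\sqrt{nd}\,\sigma+dT\sqrt{\log n}]$. ∎

## Appendix C. Omitted Proofs

**Proof of Lemma 1.** A pair $\{y,y+b\}$ contributes $a_+-a_-$ to $\mathbb E\psi$ and $a_++a_-$ to $\mathbb E|\psi|$, where
$$a_+=\frac{p_{\eta^*}(y+b)\,p_\eta(y)}{p_\eta(y)+p_\eta(y+b)},\qquad a_-=\frac{p_{\eta^*}(y)\,p_\eta(y+b)}{p_\eta(y)+p_\eta(y+b)}.$$
The ratio $a_+/a_-$ equals $e^{b(\eta^*-\eta)}$, which gives the identity. The sum $a_++a_-$ is a convex combination of $p_{\eta^*}(y)$ and $p_{\eta^*}(y+b)$, which gives the inequality. ∎

**Proof of Lemma 2.** Fix $u$ and write $f_i=f_{\theta,u}(z_i)$. Let $\Phi$ and $\Phi_{-i}$ be the ratio in the definition of $L$, with and without record $i$. Then
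$$\Phi-\Phi_{-i}=\frac{f_i-|f_i|\Phi_{-i}}{m+\sum_j|f_j|},\qquad\text{so}\qquad|\Phi-\Phi_{-i}|\le\frac{2|f_i|}{m+\sum_j|f_j|}.$$
This proves the first claim. For the second, take $u$ to be the maximizer for $D$. Then $L_D-L_{D-i}\le\Phi-\Phi_{-i}$ for all $i$, and we sum the displayed bound over $i$. ∎

**Proof of Lemma 3.** Let $q=m/n$. For $\theta\in\mathcal G$ and $u\in\mathcal U$, put
$$\omega(x)=\mathbb E[\,|f_{\theta,u}|\mid x]\in[0,1],\qquad v=\mathbb E\omega,\qquad\mu=\mathbb Ef_{\theta,u}.$$
Write $\theta^*-\theta=\Delta e$ with $\Delta\ge0$ and $\|e\|=1$. Let $\rho=\min\{1,b\tau\Delta\}$ and $g(a)=\tanh(b\Delta a/2)$.

*Step 1: population values.* By Lemma 1,
$$\mu=\mathbb E\big[\omega(x)\,g(\operatorname{sgn}\langle u,x\rangle\cdot\langle e,x\rangle)\big].$$
The second part of Condition 1 gives, for every vector $\xi$,
$$\mathbb E[\omega(x)|\langle\xi,x\rangle|]\le\|\xi\|K_1\tau(v+q).\tag{5}$$
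Since $|g(a)|\le b\Delta|a|/2$, every $u$ satisfies
$$\mu\le\tfrac12K_1b\tau\Delta\,(v+q).\tag{6}$$

Now choose $u\in\mathcal U$ with $\|e-u\|\le1/(8K_1^2)$. The function $g$ is odd, increasing, and concave on $[0,\infty)$. It follows that
$$g(\tau-a)\ge g(\tau)(1-2a/\tau)\qquad(a\ge0).$$
For $a\le\tau$ this comes from concavity. For $a>\tau$, use $g(\tau-a)\ge-g(a)\ge-g(\tau)a/\tau$.

Where $\omega(x)>0$, we have $\operatorname{sgn}\langle u,x\rangle\cdot\langle e,x\rangle\ge\tau-|\langle e-u,x\rangle|$. Lemma 1 and the first part of Condition 1 give $v\ge q/K_1$, so $v+q\le2K_1v$. Using (5) and $g(\tau)\ge\rho/3$,
$$\mu\ge g(\tau)\Big(v-\frac{v+q}{4K_1}\Big)\ge\frac{g(\tau)v}2\ge\frac{\rho\,(v+q)}{12K_1}.\tag{7}$$

*Step 2: one grid point.* Let $\theta_0\in\mathcal G$ be within $r$ of $\theta^*$. Suppose $\rho\ge192K_1^2d/\beta$, and set $\lambda=\rho/(96K_1)$. By (7) and Lemma 9(b),
$$\mathbb P(L_D(\theta)\le\lambda)\le e^{-\lambda^2m/8}.$$
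Apply (6) at $\theta_0$, where $b\tau r=d/\beta$. Lemma 9(a) at level $\lambda/2$ then gives
$$\mathbb P(L_D(\theta_0)\ge\lambda/2)\le|\mathcal U|e^{-\lambda^2m/64}.$$
Outside these two events, $Q_D(\theta)\le e^{-\beta\lambda/2}$. Also $m\rho^2\ge\beta\rho$, because $m\ge\beta^2/d$ and $\rho\ge d/\beta$. Thus
$$\mathbb EQ_D(\theta)\le e^{Cd-c\beta\rho}.\tag{8}$$
After enlarging $C$, the bound (8) holds trivially for smaller $\rho$ too.

*Step 3: summation.* By (3), we have $r\le1$ and
$$\log|\mathcal G|\le d\log(3/r)=d\log(3b\tau\beta/d)\le c'\beta,$$
where $c'\le1$ is as small as we wish when $C_1$ is large. The points with $\rho=1$ therefore contribute at most $4(3/r)^de^{Cd-c\beta}\le r^2$.

Group the other points by $(j-1)r\le\Delta<jr$. Group $j$ has at most $(2j+1)^d$ points, and on it $\beta\rho\ge(j-1)d$. These points contribute at most
$$\sum_{j\ge1}(jr)^2\min\Big\{1,\big[(2j+1)e^{C-c(j-1)}\big]^d\Big\}\le C'r^2 .\qquad∎$$

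**Proof of Theorem 1.** Note that $n\ge300\beta\ge300$, $h\ge n/4$ and $\kappa\le8\beta\le h/2$.

*Step 1: the orderings exist.* We have $|\Omega|\le ne^{2\beta}$ and $\kappa-1\ge4+2\beta$. The number of tuples with a given first entry is at least
$$(n/8)^{\kappa-1}\ge6n^2e^{4\beta}\ge6|\Omega|^2,$$
so Lemma 7 applies. Since the covariates have no atoms, the tuple $(J_1,\dots,J_\kappa)$ is uniform. It is independent of the first $2h$ reports.

The mechanism is deterministic. It therefore suffices to show that $\mathbb P(M(D)\ne M(D^{(i)}))\le\gamma$ for each $i$.

*Step 2: the last $h$ agents.* Replacing one of these reports changes the tuple only if the old or the new covariate is among the $\kappa$ smallest in its dataset. This has probability at most $2\kappa/h\le64\beta/n\le\gamma$.

*Step 3: deleting a report.* Reports with $2h<i\le n-h$ are unused, so let $i\le2h$. Condition on $k$. Nothing changes if $i>k$, so assume $i\le k$.

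Put $S=S_{D_k}$ and $S^-=S_{D_k-i}$. Their first elements agree unless the first element of $S\cup S^-$ lies in $S\triangle S^-$. Given $D_k$, balance bounds the probability of this by $2|S\triangle S^-|/|S|$. Since $|S|\ge nZ_{D_k}/2$ and $Z_{D_k}\ge|\mathcal G|$, its expectation is at most $4\delta_k+4/n$, where
$$\delta_k=\mathbb E\,\frac{\sum_\theta|W_{D_k}(\theta)-W_{D_k-i}(\theta)|}{Z_{D_k}} .$$
By exchangeability, $\delta_k$ does not depend on $i\le k$. A replacement is a deletion followed by an insertion. It therefore changes the output with probability at most $8\delta_k+8/n$.

*Step 4: telescoping.* Take $i=k$, and use $|a|=a+2(-a)_+$ together with $1-1/a\le\log a$. Averaging the positive part over $i$ by exchangeability gives
$$\delta_k\le\mathbb E\log\frac{Z_{D_k}}{Z_{D_{k-1}}}+\frac2k\,\mathbb E\sum_\theta Q_{D_k}(\theta)\sum_{i\le k}\Big(e^{\beta(L_{D_k}(\theta)-L_{D_k-i}(\theta))}-1\Big)_+ .$$
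By Lemma 2, each exponent is at most $2\beta/m\le1$. Since $e^a-1\le2a$ on $[0,1]$, the same lemma bounds the inner sum by $4\beta$.

The index $k$ is uniform on $\{h+1,\dots,2h\}$. Every normalizer lies in $[|\mathcal G|,e^\beta|\mathcal G|]$, so the logarithms telescope to at most $\beta$. Hence
$$\frac1h\sum_{k=h+1}^{2h}\delta_k\le\frac\beta h+\frac{8\beta}h\le\frac{36\beta}n .$$
The output changes with probability at most $(288\beta+8)/n\le\gamma$. ∎

**Proof of Theorem 2.** (a) By (3) and Lemma 3, $\beta\ge\max\{d,\log|\mathcal G|\}$. Also $m=(300\beta)^2/d\ge2\beta$, so Theorem 1 applies. Given $k$ and $D_k$, balance shows that $\theta$ is published with probability at most
$$\frac{2nW_{D_k}(\theta)}{|S_{D_k}|}\le4Q_{D_k}(\theta).$$
Lemma 3 now bounds the risk.

(b) Take $m=n$ and $\beta=\min\{n\varepsilon/8,\sqrt{nd}\}$. If (3) holds, draw the estimate from $Q_D$ with internal coins. By Lemma 2, a replacement changes $L_D$ by at most $4/m$. The draw is therefore $(8\beta/m)$-DP, and Lemma 3 bounds its risk by $Cd^2/\beta^2$. If (3) fails, then $\beta\le Cd$ and the constant estimate $0$ suffices. ∎

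**Proof of Theorem 3.** Project $M(D)$ onto the ball of radius $r_0$. Round the result to an $(r_0/20)$-net of that ball with at most $41^d$ points, and call it $\widetilde M$. For $\|\theta\|\le r_0$ we have $(\mathbb E_\theta\|\widetilde M-\theta\|^2)^{1/2}\le r_0/10$.

Let $a=r_0/\sqrt d$. Give $\theta$ the prior density $\Pi(\theta)\propto\prod_j(1-\theta_j^2/a^2)^2$ on $[-a,a]^d$. Direct integration gives $\mathbb E\|\nabla\log\Pi\|^2=10d^2/r_0^2$. Since $\Pi$ vanishes on the boundary, integration by parts in $\theta$ gives
$$\mathbb E\Big\langle\widetilde M-\theta,\ \nabla\log\Pi(\theta)+\sum_is_\theta(z_i)\Big\rangle=d .$$
By Cauchy–Schwarz, the prior term contributes at most $d/\sqrt{10}<d/2$. The scores are centered, so some $\theta$ with $\|\theta\|\le r_0$ satisfies
$$\mathbb E_\theta\sum_i\langle U,s_\theta(z_i)\rangle\ge\frac d{2r_0},\qquad U=\widetilde M/r_0 .$$
The left side is at most $\mathbb E_\theta\|\sum_is_\theta(z_i)\|\le\sqrt{nd}\,\sigma_*$, which is the first bound. Lemma 10 gives the second. ∎

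**Proof of Theorem 4.** Fix a ball $\mathcal B$. Let $\phi(D)=\log\mathbb P(M(D)\in\mathcal B\mid D)\in[-\infty,0]$ and $t=3\varepsilon\sqrt n$.

*Step 1: concentration.* Suppose $\mathbb P_\theta(\phi\ge a)\ge1/2$, and let $H=\min\{1,(a-\phi)_+/t\}$. Resampling one record changes $H$ by at most $\varepsilon/t$, except with probability $2\gamma$. By Lemma 6,
$$\tfrac12\mathbb P_\theta(H=1)\le\mathbb P_\theta(H=0)\,\mathbb P_\theta(H=1)\le\operatorname{Var}H\le\frac n2\Big(\frac{\varepsilon^2}{t^2}+2\gamma\Big)\le\frac12\Big(\frac19+\frac18\Big).$$
Thus $\mathbb P_\theta(\phi\ge a-t)\ge3/4$.

*Step 2: moving the parameter.* Integrating the score along a segment gives
$$\mathrm{TV}(P_\theta^n,P_{\theta'}^n)\le\tfrac12\sigma_*\sqrt n\,\|\theta-\theta'\|.$$
So $\mathbb P_{\theta'}(\phi\ge a-t)\ge1/2$ whenever $\|\theta-\theta'\|\le1/(2\sigma_*\sqrt n)$. Steps 1 and 2 can now be iterated.

*Step 3: packing.* Choose $20^d$ points $\theta_j$ of norm at most $100\alpha$, at mutual distance at least $5\alpha$. The balls $\mathcal B_j$ of radius $2\alpha$ around them are disjoint. For $\mathcal B=\mathcal B_j$, two applications of Markov's inequality give $\mathbb P_{\theta_j}(\phi\ge-\log2)\ge1/2$.

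Move from $\theta_j$ to $0$ in $J=\lceil200\sigma_*\alpha\sqrt n\rceil$ steps. This gives $\mathbb P_0(M(D)\in\mathcal B_j)\ge e^{-tJ}/4$. Summing over $j$ yields $e^{tJ}\ge20^d/4\ge e^d$. ∎

**Proof of Lemma 4.**

*Step 1: the first part of Condition 1.* Let $p_0=K^{-1}e^{-K\tau^2}$ and $\eta^*=\langle x,\theta^*\rangle$. Since $\tau\ge1$, there is $C_2=C_2(K)$ with $\mathbb P(|\eta^*|>C_2\tau)\le p_0/2$. By the symmetry of $x$, the event
$$\{|\langle u,x\rangle|\ge\tau,\ \ 0\le\eta^*\le C_2\tau\}$$
has probability at least $p_0/4$. We bound $w(\eta^*)$ from below on this event.

- *Logistic regression.* Here $w(\eta^*)=1/(1+e^{2\eta^*})\ge e^{-2C_2\tau}/2$.
- *Linear regression.* Integrating over $|y-\eta^*|\le1$ gives $w(\eta^*)\ge e^{-(1+b)^2/2}/\sqrt{2\pi}$.
- *Poisson regression.* Let $\xi=e^{\eta^*}\ge1$. By Chebyshev's inequality, at most $5\sqrt\xi$ integers carry mass $3/4$. So the mode $y_0=\lfloor\xi\rfloor$ has mass at least $1/(7\sqrt\xi)$. Now walk from $y_0$ to $\bar y_0$. Each upward step multiplies the mass by at least $\xi/(\xi+b)\ge1/(b+1)$. Downward steps occur only if $y_0\ge b$, and each multiplies it by at least $(y_0-b+1)/(y_0+1)\ge1/(b+1)$. Hence $w(\eta^*)\ge e^{-C_2\tau/2}(b+1)^{-b}/7$.

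We have $\tau^2\le1+c_0^2\ell$. In the Poisson case, also $b\log(b+1)\le2c_0\ell+2\log\ell$. For small $c_0$, all three cases therefore give $p_0\,w(\eta^*)\ge ce^{-\ell}\ge c'q$.

*Step 2: the second part of Condition 1.* For large $K_1$,
$$\int_{K_1\tau}^\infty Ke^{-t^2/K}\,dt\le Ce^{-K_1^2c_0^2\ell/K}\le K_1\tau q .$$

*Step 3: the score.* Let $Y=\langle u,x\rangle(y-A'(\eta))$ with $\eta=\langle x,\theta\rangle$. In all three models, the conditional fourth central moment of $y$ is at most $C(1+e^{2\eta})$. Hence $\mathbb EY^4\le C$ on $\Theta$, and $\sigma_*\le C$.

Now let $\|\theta\|\le\ell^{-1/2}$. Outside an event of probability $Ce^{-2\ell}$, we have $|\langle u,x\rangle|\le C\sqrt\ell$ and $|\eta|\le C$. Outside a further such event, $|y-A'(\eta)|$ is at most $2$, $2\sqrt\ell$ or $C\ell/\log\ell$ in the logistic, linear and Poisson models respectively. The last bound uses $\mathbb P(y\ge j\mid x)\le(e^{1+\eta}/j)^j$.

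Thus $\mathbb P(|Y|>C\Lambda)\le Cq^2$. By Cauchy–Schwarz, $\mathbb E(|Y|-C\Lambda)_+^2\le Cq$. ∎

**Proof of Lemma 5.** With $b=1$, we have $w(\eta)\ge e^{-2}/\sqrt{2\pi}$ for all $\eta$. Assumption 2 gives
$$\mathbb P(|\langle u,x\rangle|\ge\tau)\ge K^{-1}2^{-\nu}q,\qquad \mathbb E(|\langle u,x\rangle|-\tau)_+\le K\tau^{1-\nu}=K\tau q .$$
This proves Condition 1.

The score in direction $u$ is $\langle u,x\rangle\zeta$, with $\zeta$ an independent standard normal. Its tail at $t$ is at most $K\,\mathbb E|\zeta|^\nu\,t^{-\nu}$. Integrating gives $\sigma_1(T)^2\le CT^{2-\nu}$. Take $T=\Lambda$, and note that $\sigma_*\le1+\sigma_1(1)$. ∎

**Proof of Corollaries 1 and 2.** By Lemma 4 or 5 at level $1$, Theorem 2(b) applies. So $\mathcal R\lesssim\min\{1,\frac dn+\frac{d^2}{n^2\varepsilon^2}\}$ for every $\gamma$.

*Case 1: $\gamma\le1/(16n)$.* Suppose a mechanism has risk at most $\alpha^2$, with $\alpha\le1/100$. The first bound of Theorem 3, with $r_0=20\alpha$, gives $\alpha\gtrsim\sqrt{d/n}$. Theorem 4 then gives $d\lesssim n\varepsilon\alpha$. This is the matching lower bound. The case $\varepsilon=0$ follows by monotonicity in $\varepsilon$.

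*Case 2: $\gamma\ge\gamma_0:=C_3d\log n/n$, with $C_3$ large.* Here $n\ge C_3d$ and $q\ge1/n$. So $\ell\lesssim\log n$ and $\log(2b\tau)\lesssim\log n$.

For the upper bound, run Mechanism 1 with parameter $\min\{\gamma,\sqrt{d/n}\}$, which leaves $q$ unchanged. If $\gamma\le\sqrt{d/n}$, then (3) holds because $\gamma\ge\gamma_0$. Otherwise it holds because $b\tau\le C$ and $n\ge C_3d$. Theorem 2(a) gives risk $\lesssim\frac dn+\big(\frac d{n\gamma\Lambda}\big)^2$. The better of this mechanism and the $\varepsilon$-DP one attains (2).

For the lower bound, put
$$\alpha=\sqrt{d/n}+\frac d{n(\varepsilon+\gamma\Lambda)},\qquad r_0=c_1\alpha,$$
with $c_1$ small. Then $r_0\le1$. In Corollary 1, the hypothesis on $\varepsilon+\gamma$ gives $\alpha\lesssim\log^{-3/2}n$, so also $r_0\le\ell^{-1/2}$.

Lemma 4 or 5 provides $T\asymp\Lambda$ with $\sigma_{r_0}(T)\lesssim\Lambda\sqrt q$. We also have $\sqrt{ndq}\le n\gamma$ and $d\sqrt{\log n}\le n\gamma$. If some mechanism had risk at most $r_0^2/400$, Theorem 3 would give
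$$d/r_0\lesssim\min\{\sqrt{nd},\ n(\varepsilon+\gamma\Lambda)\}.$$
This says $r_0\ge c\alpha$ with $c$ independent of $c_1$, which is false for small $c_1$. Hence $\mathcal R\gtrsim\alpha^2$.

*Case 3: $\gamma<\gamma_0$ in the second part of Corollary 1.* Now $\varepsilon\gtrsim d\log^3n/n$. For every $\gamma'\le\gamma_0$, the corresponding values of $\Lambda$ and $\ell$ satisfy $\Lambda\le\ell^{3/2}$ and $\ell\le C\log n+2\log_+\frac1{n\gamma'}$. Hence
$$\gamma'\Lambda\lesssim d\log^{5/2}n/n\lesssim\varepsilon .$$
So the right side of (2) has the order of the pure privacy rate, both at $\gamma$ and at $\gamma_0$. The upper bound is Theorem 2(b). The lower bound follows from $\mathcal R(\varepsilon,\gamma)\ge\mathcal R(\varepsilon,\gamma_0)$ and Case 2. ∎

**Proof of Corollary 3.** Here $q=1$ and $b\tau\asymp1$, so (3) holds when $n\ge Cd$. Privacy and accuracy follow from Theorem 2(a). All payments are zero, and all privacy costs are zero because $F(0,\gamma)=0$. Every report therefore yields utility zero, which gives the other three claims. ∎
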